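# THE LEAST-SQUARES RESIDUAL OF A RANDOM ILL-POSED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsolvable linear complementarity problem (LCP) can be regularized by minimizing a norm of its natural residual $\min\{x,Mx+q\}$. We find the order of the least-squares minimum for Gaussian data. Let $M=\mu I+A$, where $A$ has independent $N(0,1/n)$ entries, and let $q$ be an independent standard Gaussian vector. Fix $0\le\mu<1/\sqrt2$ and put $\eta=\frac12-\mu^2$. With probability tending to one as $n\to\infty$, the least root-mean-square residual lies between two absolute constant multiples of $\eta^{3/4}$. A point attaining the upper bound can be computed with a number of matrix-vector products that does not depend on $n$. By contrast, Tikhonov regularization with a fixed shift into the solvable range leaves a limiting residual of at least $\eta^{1/2}$. The lower bound comes from a Gaussian comparison in a large deviation regime, made after conditioning on a solution of a nearby solvable LCP. Bounds that do not match are given for the 1-norm.

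**Key words.** Ill-posed linear complementarity, natural residual, least squares, random matrix, critical exponent

**AMS subject classifications.** 90C33, 60B20, 60G15

## 1. Introduction.

The linear complementarity problem (LCP) [8]

$$0\le x\perp Mx+q\ge0 \tag{1}$$

asks for a zero of the natural residual $r(x):=\min\{x,Mx+q\}$. When there is none, Mangasarian [13] calls the problem *ill-posed*. Responding to Pang's request for a least-squares formulation, he proposed minimizing a norm of $r$. The optimal values of this regularized LCP, for the normalized 2-norm and 1-norm, are

$$\rho:=\min_x\Big(\frac1n\sum_i r_i(x)^2\Big)^{1/2},\qquad \rho_1:=\min_x\frac1n\sum_i|r_i(x)|. \tag{2}$$

The paper [13] concerns existence, reformulation and computation of minimizers. We ask how large the minimum is: *how close to solvable is a typical ill-posed LCP?* Our data are

$$M=M_\mu:=\mu I+A,\qquad A_{ij}\sim N(0,1/n),\qquad q_i\sim N(0,1), \tag{3}$$

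with all entries independent. For fixed $0\le\mu<1/\sqrt2$ we show that, with probability tending to one,

$$c\,\eta^{3/4}\le\rho\le C\,\eta^{3/4},\qquad \eta:=\tfrac12-\mu^2, \tag{4}$$

where $c$ and $C$ are absolute constants (Theorems 3.4 and 4.2).

The obvious approaches miss the exponent $3/4$ from opposite sides. Solving the LCP with $\mu$ replaced by a fixed $\nu>1/\sqrt2$, which is Tikhonov regularization, leaves a limiting residual of at least $\eta^{1/2}$ (Theorem 2.4). A direct use of Gordon's inequality gives a lower bound of order $\eta^{5/6}$ (Theorem 2.3). The reduction in [13, Theorem 2.2] for $Q_0$ matrices does not apply either, because for $0<\mu<1/\sqrt2$ the problem is typically feasible but unsolvable (Remark 2.5). Table 1 collects the bounds.

**Table 1.** Residuals for the data (3), with $0\le\mu<1/\sqrt2$ fixed and $n\to\infty$

| Quantity | Lower bound | Upper bound |
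|---|---|---|
| $\rho$ | $c\eta^{3/4}$ | $C\eta^{3/4}$ |
| $\rho_1$ | $c\eta^{5/6}/\sqrt{\log(1/\eta)}$ | $C\eta^{3/4}$ |
| 2-norm residual of the best fixed $\nu>1/\sqrt2$, for $\mu>0$ | $\eta^{1/2}-o(1)$ | $\eta^{1/2}+o(1)$ |

The critical value $1/\sqrt2$ is familiar. It was predicted by physical methods for random replicator and Lotka–Volterra systems, whose equilibria solve complementarity problems [15, 4, 7], and the equilibria beyond it are counted by the replica method in [16]. The rigorous analyses in [6, 1] assume a positive definite matrix, which in (3) corresponds to $\mu>\sqrt2$. The closest question that we know is that of Landmann and Engel [12], who use replicas to compute the least residual of a random linear system in nonnegative unknowns. Their problem is convex, and (2) is not. Our contribution is the two-sided estimate (4).

Several of our tools are borrowed. Gordon's inequality [10] is used with its auxiliary scalar far in the tail, which is a form of Stojnic's lifting [17]. Conditioning on a reference point before a moment computation follows Ding and Sun [9], and the passage to the conditioned law by a Kac–Rice formula follows Huang [11]. The upper bound uses state evolution [3, 2] in the form proved by Yang [19].

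Section 2 gives the direct comparison bounds and the facts needed about the solvable range. Section 3 proves the lower bound in (4), and Section 4 the upper bound.

We use the following notation. Minima, absolute values and $u_\pm:=\max\{\pm u,0\}$ are componentwise. On $R^n$ we put $\langle u,v\rangle:=u^Tv/n$, $\|u\|:=\langle u,u\rangle^{1/2}$ and $\|u\|_1:=\sum|u_i|/n$. A matrix is in $Q_0$ if (1) is solvable whenever it is feasible, and in $R_0$ if $0$ is the only solution for $q=0$. The letters $c,C$, and the constants in $O(\cdot)$, are positive and absolute unless stated otherwise. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability exponentially small in $n$, at a rate that may depend on the fixed parameters. A vector is *$\zeta$-Gaussian* if the empirical law of its components is within $\zeta$ of $N(0,1)$ in the quadratic Wasserstein distance. For standard Gaussians $y,z$ with correlation $\cos\theta$, integration in polar coordinates gives the formula [5]

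$$E\,y_+z_+=\tfrac12(\cos\theta+j(\theta)),\qquad j(\theta):=\frac{\sin\theta-\theta\cos\theta}{\pi}\ge c\theta^3\quad(0\le\theta\le\pi). \tag{5}$$

## 2. Gaussian Comparison.

We first make the problem homogeneous. Give $R^n\times R$ the inner product $\langle X,X'\rangle+tt'$, and let $\Sigma$ be its unit sphere. For $\xi=(X,t)$ put $\Gamma\xi:=AX+tq$. In an orthonormal basis of its domain, $\Gamma$ is a standard Gaussian $n\times(n+1)$ matrix. Hence w.o.p. $\|\Gamma\xi\|<3$ on $\Sigma$ [18]. To $x\in R^n$ we attach

$$t=t(x):=(1+\|x\|^2)^{-1/2},\qquad X:=tx,\qquad \xi:=(X,t)\in\Sigma,\qquad a:=-\Gamma\xi. \tag{6}$$

Then $t\,r(x)=\min\{X,\mu X-a\}$.

Let $g,h\in R^n$ and $h_0,Z\in R$ be independent standard Gaussians, and put $h(\xi):=\langle h,X\rangle+th_0/\sqrt n$.

LEMMA 2.1. **(Gordon's inequality with a shift)** *For a compact set $K\subset\Sigma\times R^n$ and $b\ge0$,*

$$P\big(\exists(\xi,a)\in K:\ \Gamma\xi+a=0\big)\,P(Z\ge b\sqrt n)\le P\big(\exists(\xi,a)\in K:\ \|g+a\|+b\le h(\xi)\big).$$

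*Proof.* Let $u$ range over Euclidean unit vectors. Gordon's inequality [10], applied to the processes $u^T\Gamma\xi-Z$ and $u^Tg-\sqrt n\,h(\xi)$, states that for every real $s$

$$P\Big(\min_K\max_u u^T(\Gamma\xi+a)-Z\le s\Big)\le P\Big(\min_K\max_u\,[u^T(g+a)-\sqrt n\,h(\xi)]\le s\Big).$$

Take $s=-b\sqrt n$ and use the independence of $Z$ and $\Gamma$. $\square$

In this section $b=0$.

LEMMA 2.2. **(A basic inequality)** *Let $\zeta>0$. W.o.p. the following holds for all $\mu\in[0,3]$, $\xi=(X,t)\in\Sigma$ and $a\in R^n$ with $\tau:=\|g+a\|\le h(\xi)$. We have $\tau\le3$, and for every $m\in[0,1]$ with $\mu^2+\tau^2+m\ge\frac18$,*

$$m(1-2\mu^2+t^2-2\tau^2-2m)+c\tau^3\le C(\tau+m)\big\langle|g|+|h|,\,|\min\{X,\mu X-a\}|\big\rangle+\zeta. \tag{7}$$

*Proof.* W.o.p. $\|h\|\le2$ and $|h_0|/\sqrt n$ is below any prescribed positive number. In particular $\tau\le3$. Put $\ell:=\tau^2+m$, $\beta^2:=\mu^2+\tau^2$ and $\gamma:=\beta^2/(\beta^2+m)$. Write $(\mu,\tau)=\beta(\cos\varphi,\sin\varphi)$ and $z:=h\sin\varphi-g\cos\varphi$. In a single component, consider the convex function

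$$F(X,W):=(g+\mu X-W)^2-2\tau hX+\ell X^2 .$$

Its minimum on the ray $\{X=0,\,W\ge0\}$ is $g^2-g_+^2$, and on the ray $\{X\ge0,\,W=0\}$ it is $g^2-\gamma z_+^2$. Both minimizers are $O(|g|+|h|)$.

Let $k:=\max\{\mu,\frac14\}$. Every $(X,W)$ is a point of one of these rays plus $\min\{X,W/k\}\,(1,k)$. The derivative of $F$ along $(1,k)$ is

$$2(\mu-k)(g+\mu X-W)-2\tau h+2\ell X.$$

At either minimizer this is $O((\tau+m)(|g|+|h|))$, because $k\ne\mu$ implies $\ell\ge\frac1{16}$. The gradient inequality at the minimizer on the appropriate ray therefore gives

$$F(X,W)\ge g^2-\max\{g_+^2,\gamma z_+^2\}-C(\tau+m)(|g|+|h|)\,|\min\{X,W\}| . \tag{8}$$

Average (8) over the components, with $W=\mu X-a$. The left side becomes

$$\tau^2-2\tau\langle h,X\rangle+\ell(1-t^2)\le m(1-t^2)+6|h_0|/\sqrt n .$$

By Bernstein's inequality and a finite net in $(\gamma,\varphi)$, the average of $g^2-\max\{g_+^2,\gamma z_+^2\}$ is w.o.p. uniformly within $\zeta/2$ of its mean. This mean is

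$$\frac{1-\gamma}2+E\min\{g_+^2,\gamma z_+^2\}\ \ge\ \frac m{2(\beta^2+m)}+\gamma\,\frac{\varphi-\sin\varphi}{2\pi}\ \ge\ m(2-2\beta^2-2m)+c\tau^3 .$$

Here $E\min\{g_+^2,z_+^2\}=(\varphi-\sin\varphi)/2\pi$ by polar coordinates. This proves (7). $\square$

THEOREM 2.3. **(A first lower bound)** *Fix $0\le\mu<1/\sqrt2$. W.o.p. every $x$ satisfies, with $t=t(x)$,*

$$t\|r(x)\|\ge c(\eta+t^2)^{4/3},\qquad t\|r(x)\|_1\ge\frac{c(\eta+t^2)^{4/3}}{\sqrt{\log(1/\eta)}} . \tag{9}$$

*In particular $\rho\ge c\eta^{5/6}$ and $\rho_1\ge c\eta^{5/6}/\sqrt{\log(1/\eta)}$.*

*Proof.* Suppose $\|a\|\le3$ and $\tau=\|g+a\|\le h(\xi)$. Put $D:=\eta+t^2/2$ and $R:=\min\{X,\mu X-a\}$. The choice $m=(D-\tau^2)_+/2$ is admissible in (7), and the left side becomes

$$\tfrac12(D-\tau^2)_+^2+c\tau^3\ge c'(D^2+\tau^3).$$

Take $\zeta$ to be a small multiple of $\eta^2$. Treating $\tau\le D^{2/3}$ and $\tau\ge D^{2/3}$ separately, we obtain

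$$\langle|g|+|h|,|R|\rangle\ge c\,\frac{D^2+\tau^3}{\tau+D}\ge cD^{4/3}.$$

W.o.p. the left side is at most $4\|R\|$. Since $\|R\|\le5$, it is also at most $L\|R\|_1+5\|(|g|+|h|-L)_+\|$. For $L=C\sqrt{\log(1/\eta)}$ with $C$ large, the last term is w.o.p. less than half of $cD^{4/3}$. Now apply Lemma 2.1 to the compact set of pairs with $\|a\|\le3$ for which $\|R\|$ or $L\|R\|_1$ is at most a sufficiently small multiple of $D^{4/3}$. This proves (9). The last assertion follows from $t\le(\eta+t^2)^{1/2}$. $\square$

THEOREM 2.4. **(The solvable range and Tikhonov regularization)** *Fix $\nu>1/\sqrt2$ and $\zeta>0$.*

*a) W.o.p. the LCP with data $(M_\nu,q)$ is solvable, and for each solution the vector $a$ in (6) is $\zeta$-Gaussian and satisfies $\nu X=a_+$.*

*b) Let $0\le\mu<1/\sqrt2$. The residual of any such solution $x$ in the LCP with data $(M_\mu,q)$ satisfies, in probability,*

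$$\|r(x)\|^2\to\frac{(\nu-\mu)^2}{2\nu^2-1}=\eta+\frac{(1-2\mu\nu)^2}{2(2\nu^2-1)} .$$

*Proof.* a) Suppose first that $\nu\le3$. We may assume that $\zeta$ is small. Consider the pairs $(\xi,a)$ with $t\ge0$, $\|a\|\le3$ and $\nu'X=a_+$ for some $\nu'\in[\nu,3]$. The last equation is equivalent to $\min\{X,\nu'X-a\}=0$. If $\|g+a\|\le h(\xi)$, then (7), with $m=0$ and a small tolerance, makes $\|g+a\|\le\zeta/3$. W.o.p. $-g$ is $\zeta/3$-Gaussian. By Lemma 2.1, w.o.p. every such pair with $a=-\Gamma\xi$ has $a$ $\zeta$-Gaussian. Consequently

$$t^2=1-\|a_+\|^2/\nu'^2=1-1/(2\nu'^2)+O(\zeta)>0. \tag{10}$$

Since $t=0$ is excluded, $M_{\nu'}\in R_0$ for all $\nu'\in[\nu,3]$. Thus $M_\nu$ has the same degree as the positive definite matrix $M_3$, namely one, and the LCP is solvable [8, Section 6.1].

If $\nu>3$, then w.o.p. $M_\nu$ is positive definite. Use $\nu'=\nu$ only. The proof of (7) remains valid with constants depending on $\nu$.

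b) Here $r(x)=-(\nu-\mu)x$, and $\|x\|^2=t^{-2}-1\to1/(2\nu^2-1)$ by (10). $\square$

*Remark 2.5.* For fixed $\mu>0$ the LCP is w.o.p. feasible. Indeed, infeasibility gives, by Farkas' lemma, some $u\ge0$ with $\|u\|=1$ and $a:=-A^Tu\ge\mu u$. Apply Lemma 2.1 to $A^T$, with $t=0$. The inequality $\|g+a\|\le\langle h,u\rangle$ implies

$$\|g_+\|^2+2\mu\langle g_+,u\rangle\le\langle h_+,u\rangle^2\le\|h_+\|^2.$$

Both $\|g_+\|^2$ and $\|h_+\|^2$ are close to $\frac12$. So $u$ is close to $\sqrt2h_+$ and $\langle g_+,u\rangle$ is close to $0$. This is impossible, as $\langle g_+,h_+\rangle$ is close to $1/2\pi$. With Theorem 2.3 it follows that w.o.p. $M_\mu\notin Q_0$ for $0<\mu<1/\sqrt2$.

Our next task is to replace the exponent $4/3$ in the first bound of (9) by $5/4$, on the range of $t$ that matters.

## 3. The Lower Bound.

We compare a point of small residual with a solution of a solvable LCP whose norm is nearly the same. Until Theorem 3.4, let

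$$\mu<1/\sqrt2<\nu,\qquad \varepsilon:=\nu-\mu\le\varepsilon_0,\qquad t_*:=\big(1-1/(2\nu^2)\big)^{1/2}=O(\sqrt\varepsilon), \tag{11}$$

where $\varepsilon_0$ is a sufficiently small absolute constant. For a $\zeta$-Gaussian vector $a^0$, with $\zeta$ small, put

$$X^0:=a^0_+/\nu,\qquad t_0:=(1-\|X^0\|^2)^{1/2},\qquad \xi^0:=(X^0,t_0).$$

Then $t_0^2=t_*^2+O(\zeta)$. Let $P_{a^0}$ be the law of $\Gamma$ conditioned on $\Gamma\xi^0=-a^0$. Under this law $X^0/t_0$ solves the LCP with data $(M_\nu,q)$, and the restriction of $\Gamma$ to the orthogonal complement of $\xi^0$ is still standard Gaussian.

LEMMA 3.1. **(Conditioning on a solution)** *Let $\zeta$ be sufficiently small, depending on $\nu$. If $P_{a^0}(\mathcal E)$ is exponentially small, uniformly over $\zeta$-Gaussian $a^0$, then $P(\mathcal E)$ is exponentially small.*

*Proof.* In this proof constants may depend on $\nu$. The solutions of the LCP with data $(M_\nu,q)$ are the points $x=y_+/\nu$ with $q=-y-Ay_+/\nu$. The associated vector in (6) is $a^0=t(x)y$. Let $\mathcal Y$ be the set of $y$ for which $t(y_+/\nu)\,y$ is $\zeta$-Gaussian. For small $\zeta$, each $y\in\mathcal Y$ has $\frac12\le\|y\|\le C$, and its set $S$ of positive components has size $k$ with $1\le k\le\nu^2n$.

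The map $y\mapsto q$ is piecewise linear, with Jacobian $J:=|\det(I+A_{SS}/\nu)|$. Let $N$ be the number of solutions in $\mathcal Y$. Changing variables for fixed $A$, and then integrating over $A$, gives

$$E[N1_{\mathcal E}]=\int_{\mathcal Y}p(y)\,E_{a^0}[J1_{\mathcal E}]\,dy, \tag{12}$$

where $p(y)$ is the density of $N(0,t(x)^{-2}I)$ at $y$. Maximizing over the variance shows that $p(y)\le(2\pi e\|y\|^2)^{-n/2}$. By polar coordinates and Stirling's formula, $\int_{\mathcal Y}p\le C\sqrt n$.

We claim that $E_{a^0}J^2\le Cn^2$. Use a Euclidean orthonormal basis of $R^S$ whose first vector is parallel to $x$. The first column of $I+A_{SS}/\nu$ then has bounded expected squared length, and it is independent of the other columns. Those are coordinate vectors plus independent Gaussian entries of variance $s^2=1/(\nu^2n)$. By the Cauchy–Binet formula, the squared volume that they span is a sum of $k$ terms $\det(B+G)^2$. Here $B$ is deterministic, of order $k-1$ and operator norm at most one, and $G$ has independent $N(0,s^2)$ entries. Distinct minors of $G$ are orthogonal, and the squared minors of $B$ of order $k-1-i$ sum to at most $\binom{k-1}{i}$. Expanding in minors gives

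$$E\det(B+G)^2\le\sum_{i=0}^{k-1}\binom{k-1}{i}i!\,s^{2i}\le\sum_{i=0}^{k-1}(ks^2)^i\le k .$$

This proves the claim. By (12) and the Cauchy–Schwarz inequality,

$$P(\mathcal E)\le P(N=0)+Cn^{3/2}\sup_{a^0}P_{a^0}(\mathcal E)^{1/2},$$

and $P(N=0)$ is exponentially small by Theorem 2.4. $\square$

The next lemma is the central estimate. In it, $z,g,h$ are independent standard Gaussian scalars. For $\varepsilon/16\le\theta\le2\pi/3$ put

$$\Theta:=\theta+\frac\varepsilon\theta,\qquad Y(z,\alpha):=\frac1{\sin\theta}\Big(\frac{(z\cos\theta+\alpha\sin\theta)_+}\mu-\frac{z_+\cos\theta}\nu\Big),\qquad T:=Y^2-\frac{100z_+Y}\nu .$$

Note that $2\sqrt\varepsilon\le\Theta\le20$ and $|Y|\le C(|z|+|\alpha|)$.

LEMMA 3.2. **(An exponential moment)** *There are absolute constants $c_0\in(0,\frac1{2000}]$ and $c_1>0$ such that the following holds under (11), with $b:=\sqrt{c_0\Theta}$. For each $\tau\in(0,3]$ there is $m\in[0,\Theta]$ for which*

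$$f(z,g,h):=\sup_\alpha\Big\{bhY-\frac{b^2}2Y^2+mT-\frac b{2\tau}(g+\alpha)^2\Big\}$$

*satisfies*

$$\log Ee^f\le\frac{b\tau}2+m-c_1\Theta^2 . \tag{13}$$

*Moreover $\log E[e^f\mid z]$ is continuous in $z$ and is $O(1+z^2)$.*

*Proof.* Put $\Lambda:=b/\tau$ and $y:=z\cos\theta-g\sin\theta$.

*Case 1: $\tau\ge b$.* Take $m=0$, and let $k>0$ be given by $k^2:=b\tau/\mu^2\le1$. Let $\mathcal C$ be the plane curve $\{(w,kw_+):w\in R\}$, and define

$$\Psi(s):=\frac1{\sqrt{2\pi}}\int\exp\big(-\tfrac12\operatorname{dist}((s,h),\mathcal C)^2\big)\,dh .$$

Complete the square in $h$, substitute $w=\sqrt\Lambda(z\cot\theta+\alpha)$, and translate $h$. This gives $E[e^f\mid z,g]=\Psi(\sqrt\Lambda\,y/\sin\theta)$.

We bound $\Psi$ by reflection, in the spirit of Naiman's tube inequality [14]. The set $\mathcal C\cup(-\mathcal C)$ consists of two lines through the origin. Let $d_1,d_2$ be the distances of a point from these lines, and $d_0\ge\max\{d_1,d_2\}$ its distance from the origin. Its distances from $\mathcal C$ and $-\mathcal C$ are, in some order, either $d_1,d_2$ or $\min\{d_1,d_2\},d_0$. In both cases the two Gaussian weights sum to at most $e^{-d_1^2/2}+e^{-d_2^2/2}$. Integrating over $h$,

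$$\Psi(s)+\Psi(-s)\le1+\sqrt{1+k^2}.$$

Since $y$ is symmetric,

$$\log Ee^f\le\frac{\sqrt{1+k^2}-1}2\le\frac{k^2}4-\frac{k^4}{32}\le\frac{b\tau}2+C\varepsilon b\tau-\frac{b^2\tau^2}8 .$$

Now $b\tau\ge b^2\ge2c_0\sqrt\varepsilon$. Once $c_0$ has been fixed, a small $\varepsilon_0$ therefore makes the right side at most $b\tau/2-c_0^2\Theta^2/16$.

*Case 2: $\tau<b$.* Let $Y_0,T_0$ be the values of $Y,T$ at $\alpha=-g$. We first show that

$$ET_0\le1-c_2\Theta \tag{14}$$

for an absolute $c_2>0$. Put $\kappa:=\nu/\mu$, $d:=(\kappa-1)/\sin\theta$ and $j:=j(\theta)$. Then $Y_0=(\kappa y_+-z_+\cos\theta)/(\nu\sin\theta)$, and (5) gives

$$2\nu^2EY_0^2=2\kappa-1+d^2-\frac{2\kappa j\cos\theta}{\sin^2\theta},\qquad 2\nu Ez_+Y_0=\frac{\kappa j}{\sin\theta}+d\cos\theta .$$

Therefore

$$ET_0\le1+C\varepsilon-\frac1{2\nu^2}\Big[\frac{\kappa j\,(2\cos\theta+100\sin\theta)}{\sin^2\theta}+d(100\cos\theta-d)\Big].$$

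If $\theta\le\pi/3$, the first term in brackets is at least $c\theta$. The second is at least $\varepsilon/\theta$, since $\varepsilon/\theta\le d\le40$. If $\theta\ge\pi/3$, the first term is at least $c$ and the second is $O(\varepsilon)$. As $\varepsilon\le\sqrt{\varepsilon_0}\,\Theta$, (14) follows.

Take $m=c_3\Theta$, with $c_3$ small. The constants $C$ below do not depend on sufficiently small $c_0$ and $c_3$. Let $\psi(Y):=bhY-b^2Y^2/2+mT$, and

$$p:=\psi'(Y_0)=b(h-bY_0)+m(2Y_0-100z_+/\nu).$$

With $u:=g+\alpha$ we have $Y-Y_0=((y+u\sin\theta)_+-y_+)/(\mu\sin\theta)$, so $|Y-Y_0|\le|u|/\mu$. Put $\Lambda':=\Lambda-2m/\mu^2$. Since $\Lambda>1$, we have $\Lambda'\ge\Lambda(1-5m)\ge\frac12$. Expanding the quadratic $\psi$ about $Y_0$ gives

$$\psi(Y_0)\le f\le\psi(Y_0)+\sup_u\{p(Y-Y_0)-\Lambda'u^2/2\}.$$

The expression in braces is at most $p^2/(2\mu^2\Lambda')$, and it can be positive only if $|u|<2|p|/(\mu\Lambda')$. For such $u$ we have $Y=Y_0$ whenever $y<-C\theta|p|$. Hence

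$$f\le\psi(Y_0)+Q,\qquad Q:=\frac{p^2}{2\mu^2\Lambda'}\,1\{y\ge-C\theta|p|\}. \tag{15}$$

The factor $\exp(bhY_0-b^2Y_0^2/2)$ is a change of measure under which $h-bY_0$ is a standard Gaussian independent of $(z,g)$. Rename this variable $h$. Then $Ee^f\le E\exp(mT_0+Q)$, where now $p=bh+m(2Y_0-100z_+/\nu)$.

With $R^2:=z^2+g^2+h^2$ we have $|p|\le C(b+m)R$ and $|mT_0|+Q\le C(m+b^2)R^2$. Taylor's formula gives

$$\log Ee^f\le mET_0+EQ+C(m+b^2)^2 .$$

The cross term in $p^2$ is odd in $h$, so $E[p^2;\,y>0]=b^2/2+O(m^2)$. The ratio $y/R$ is uniform on $[-1,1]$ and independent of $R$, so

$$E\big[p^2;\ |y|\le C\theta|p|\big]\le C(b+m)^3\theta\le C(b^2\Theta+m^2).$$

Also $b^2/(4\mu^2\Lambda')\le\frac12b\tau(1+C\varepsilon+Cm)\le b\tau/2+Cb^2\Theta$. Combining these estimates with (14),

$$\log Ee^f\le\frac{b\tau}2+m-(c_2c_3-Cc_3^2-Cc_0)\Theta^2 .$$

Choose first $c_3$, then $c_0$, then $\varepsilon_0$ small. This proves (13) in both cases.

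For the last assertion, in Case 1 the function $E[e^f\mid z]$ is a Gaussian convolution of a bounded function, and it is at least one. In Case 2 use $\psi(Y_0)\le f\le\psi(Y_0)+Q$ and dominated convergence. $\square$

LEMMA 3.3. **(Points of prescribed norm)** *There is an absolute $\delta>0$ with the following property. For $\mu,\nu$ as in (11) there is $\zeta>0$ such that w.o.p. every $x$ with $|t(x)-t_*|<\zeta$ satisfies $t(x)\|r(x)\|>\delta\varepsilon^{5/4}$.*

*Proof.* By Lemma 3.1 we may work under $P_{a^0}$, provided that our estimates are uniform over $\zeta$-Gaussian $a^0$. Suppose that $x$ violates the assertion, and use the notation (6). The vector

$$\tilde r:=X-a_+/\mu=\min\{X,(\mu X-a)/\mu\}$$

satisfies $\|\tilde r\|\le2\delta\varepsilon^{5/4}$. Write

$$\xi=\xi^0\cos\theta+v\sin\theta,\qquad v=(V,v_0)\in\Sigma,\quad v\perp\xi^0,\qquad\alpha:=-\Gamma v,$$

with $0\le\theta\le\pi$. Then $a=a^0\cos\theta+\alpha\sin\theta$, and w.o.p. $\|\alpha\|\le3$ for all such $v$.

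*Step 1: the range of $\theta$.* Since $X\ge\tilde r$ and $X^0\ge0$, we have $\cos\theta\ge-\|\tilde r\|$. Thus $\theta\le2\pi/3$. Next,

$$\mu\tilde r=\mu(X-X^0)+(a^0_+-a_+)-\varepsilon X^0 .$$

If $\theta<\varepsilon/16$, then $\|X-X^0\|\le\theta$, $\|a-a^0\|\le4\theta$ and $\|X^0\|\ge0.9$. This gives $\|\tilde r\|\ge\varepsilon/2$, a contradiction. So $\theta$ lies in the range of Lemma 3.2.

*Step 2: reduction to finitely many angles.* Applying $Y$ componentwise, we have

$$V=Y(a^0,\alpha)+\frac{\tilde r}{\sin\theta},\qquad v_0=t_0\tan\frac\theta2+\frac{t-t_0}{\sin\theta}.$$

The exponent $5/4$ enters through the inequality

$$\theta\,\Theta^{3/2}\ge\max\{\theta^{5/2},\ \varepsilon^{3/2}\theta^{-1/2}\}\ge\varepsilon^{5/4}.$$

As $\sin\theta\ge0.4\,\theta$, it gives $\|V-Y\|\le5\delta\Theta^{3/2}$. For small $\zeta$ we also have $|v_0|\le C\sqrt\varepsilon\,\Theta$.

The function $Y$ is Lipschitz in $\theta$, with constant $|z|+|\alpha|$ times a number depending only on $\varepsilon$. After rounding $\theta$ to a sufficiently fine finite grid, independent of $n$ and $\zeta$, the pair $(v,\alpha)$ therefore belongs to the compact set

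$$K_\theta:=\big\{(v,\alpha):\ v\in\Sigma,\ v\perp\xi^0,\ |v_0|\le C\sqrt\varepsilon\,\Theta,\ \|\alpha\|\le3,\ \|V-Y(a^0,\alpha)\|\le6\delta\Theta^{3/2}\big\}.$$

It remains to show, for each grid value $\theta$, that w.o.p. no pair in $K_\theta$ satisfies $\Gamma v+\alpha=0$. Since $v\perp\xi^0$, Lemma 2.1 applies under $P_{a^0}$. We use it with the $b$ of Lemma 3.2.

*Step 3: the comparison event.* Put $\sigma:=\delta+\sqrt\varepsilon$. On $K_\theta$ we have $\|V\|^2=1-v_0^2$ and $\langle V,X^0\rangle=-v_0t_0$. Using $2\sqrt\varepsilon\le\Theta\le20$, we obtain

$$\|Y\|^2=1+O(\sigma\Theta^{3/2}),\qquad\frac1n\sum_iT(a_i^0,\alpha_i)=\|Y\|^2-100\langle Y,X^0\rangle=1+O(\sigma\Theta^{3/2}). \tag{16}$$

Outside an event of probability at most $3e^{-2nb^2}$, we have $\|h\|\le2$ and $|h_0|\le2b\sqrt n$. A pair in $K_\theta$ with $\|g+\alpha\|+b\le h(v)$ then has $\|g+\alpha\|\le3$. Round this norm upward to a point $\tau$ of a finite grid in $(0,3]$ with mesh at most $\sigma\Theta^{3/2}$. Then

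$$\|g+\alpha\|\le\tau,\qquad\langle h,Y\rangle\ge\tau+b-C\sigma\Theta^{3/2}. \tag{17}$$

Let $m$ and $f$ be given by Lemma 3.2 for this $\tau$. Since $b$, $b^2$ and $m$ are $O(\sqrt\Theta)$, (16) and (17) imply

$$\frac1n\sum_if(a^0_i,g_i,h_i)\ge\frac{b\tau}2+\frac{b^2}2+m-C\sigma\Theta^2 . \tag{18}$$

The left side is an average of independent variables, and it no longer involves $(v,\alpha)$. By the last assertion of Lemma 3.2 and Jensen's inequality, for sufficiently small $\zeta$,

$$\frac1n\sum_i\log E[e^f\mid z=a_i^0]\le\log Ee^f+\frac{c_1\Theta^2}4$$

for all $\zeta$-Gaussian $a^0$ and all of the finitely many pairs $(\theta,\tau)$. Choose $\delta$ and $\varepsilon_0$ so that $C\sigma\le c_1/4$ in (18). By (13) and Markov's inequality, (18) has probability at most $\exp(-nb^2/2-nc_1\Theta^2/2)$.

Sum over $\tau$, add $3e^{-2nb^2}$, and divide by $P(Z\ge b\sqrt n)=\exp(-nb^2/2-o(n))$. The result is exponentially small, as required. $\square$

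THEOREM 3.4. **(Lower bound for the least-squares residual)** *There is an absolute $c>0$ such that, for the data (3) and each fixed $0\le\mu<1/\sqrt2$, w.o.p. $\rho\ge c\eta^{3/4}$.*

*Proof.* For $0<t_*<1$ let $\nu:=(2(1-t_*^2))^{-1/2}$. There are absolute $\eta_0,t_1>0$ such that $\eta\le\eta_0$ and $t_*\le t_1$ imply

$$c(\eta+t_*^2)\le\nu-\mu\le\varepsilon_0 .$$

Suppose $\eta\le\eta_0$. Cover $[\eta,t_1]$ by finitely many of the intervals $|t-t_*|<\zeta$ supplied by Lemma 3.3, taking $\zeta\le t_*/2$. W.o.p. every $x$ with $t=t(x)\in[\eta,t_1]$ then satisfies

$$\|r(x)\|\ge c(\eta+t^2)^{5/4}/t\ge c\eta^{3/4}.$$

The remaining cases follow from (9). It gives $\|r(x)\|\ge c\eta^{1/3}$ if $t\le\eta$, and $\|r(x)\|\ge c$ if $t\ge t_1$ or $\eta\ge\eta_0$. $\square$

We now construct a point that attains this order.

## 4. Computing a Point of Small Residual.

The construction starts from a Tikhonov solution and perturbs it along an approximate left null vector of the active submatrix. The active set is then allowed to readjust. We carry this out in the limit $n\to\infty$.

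Call a *program* a finite sequence of vectors in $R^n$ produced by rules that do not depend on $n$. It starts from $q$ and one further independent standard Gaussian vector. Each later vector is $A$ or $A^T$ times an earlier one, or a Lipschitz function applied componentwise to earlier ones.

To describe the limits of programs, start from independent standard Gaussian scalars $\hat q,\omega$. Adjoin two independent isonormal Gaussian processes $\mathcal G,\mathcal H$ indexed by the $L^2$ space that these scalars generate. Extend both processes to the enlarged $L^2$ space, using fresh independent Gaussians on the orthogonal complement, and repeat countably often. The result is a space $L^2$ with two linear isometries $\mathcal G,\mathcal H:L^2\to L^2$. Their ranges are centered Gaussian spaces, and these ranges, $\hat q$ and $\omega$ are mutually independent. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in $L^2$ as well, and $^*$ for adjoints.

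Yang's theorem [19, Theorem 2.10] attaches a variable in $L^2$ to each vector of a program:

- The two initial vectors receive $\hat q$ and $\omega$.
- A componentwise function acts on the attached variables.
- Multiplication by $A$ acts as $\mathcal G+\mathcal H^*$, and multiplication by $A^T$ as $\mathcal H+\mathcal G^*$.

The theorem states that the empirical average of any polynomially bounded function of the vectors converges almost surely to the corresponding expectation. The correction term for $A$ is written in [19] as $\sum_iU_i\,E[\partial X/\partial(\mathcal HU_i)]$, where the $U_i$ are the earlier arguments of $A^T$. This equals $\mathcal H^*X$ by Gaussian integration by parts, and the case of $A^T$ is symmetric.

LEMMA 4.1. **(Realizing a limit point)** *Let $X\in L^2$ and $t,\zeta>0$. Some program produces a vector $x$ such that, with probability tending to one,*

$$t\|r(x)\|\le\big\|\min\{X,\ \mu X+(\mathcal G+\mathcal H^*)X+t\hat q\}\big\|+\zeta .$$

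*Proof.* The variables attached to programs form a linear space that is closed under Lipschitz functions. It is also closed under $\mathcal G$ and $\mathcal H$, because each correction term is a fixed linear combination of earlier variables and can be subtracted. By induction over the stages of the construction, this space is dense in $L^2$. Take a program vector $x'$ whose variable is close to $X$, and put $x:=x'/t$. Then $t\,r(x)=\min\{x',\mu x'+Ax'+tq\}$, and the assertion follows from Yang's theorem. $\square$

THEOREM 4.2. **(Upper bound for the least-squares residual)** *There is an absolute $C$ such that, for the data (3) and each fixed $0\le\mu<1/\sqrt2$, some program produces $x$ with $\|r(x)\|\le C\eta^{3/4}$ with probability tending to one. In particular $\rho_1\le\rho\le C\eta^{3/4}$ with probability tending to one.*

*Proof.* If $\eta$ exceeds a small absolute constant, take $x=0$. Otherwise put

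$$t_0:=\sqrt\eta,\qquad\nu:=(2(1-\eta))^{-1/2},\qquad\varepsilon:=\nu-\mu=O(\eta),\qquad s:=\eta^{3/4}.$$

*Step 1: the Tikhonov solution.* For centered jointly Gaussian $y,y'$, symmetry gives $\|y_+-y'_+\|^2\le\frac12\|y-y'\|^2$. Since $2\nu^2>1$, the contraction principle yields $X^0\in L^2$ with

$$X^0=z_+/\nu,\qquad z:=-(\mathcal GX^0+t_0\hat q).$$

From $\|z\|^2=\|z\|^2/(2\nu^2)+\eta$ we get $\|z\|=1$ and $\|X^0\|^2=1-t_0^2$. Let $\chi:=1\{z>0\}$.

*Step 2: the direction of the perturbation.* Put

$$\beta:=\sqrt2\,\varepsilon/s=O(\eta^{1/4}),\qquad\lambda:=\sqrt2\,(1-\beta^2\|X^0\|^2)^{1/2}=\sqrt2\,(1+O(\sqrt\eta)).$$

The variable $z$ is independent of the range of $\mathcal H$. Thus the map $U\mapsto\chi\mathcal HU$ multiplies norms by $1/\sqrt2$, and its range is orthogonal to $X^0$. Since $\lambda<\sqrt2$, there is a unique $U\in L^2$ with

$$U=\beta X^0-\lambda\chi H,\qquad H:=\mathcal HU. \tag{19}$$

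Taking squared norms gives $\|U\|=1$. So $H$ is a standard Gaussian, independent of $\hat q$, $\omega$ and the range of $\mathcal G$.

*Step 3: readjusting the active set.* We claim that there are $t\ge c\sqrt\eta$, $\theta\in(0,C\sqrt\eta]$ and $X\in L^2$ such that

$$X=\frac{(y+s\chi H)_+}\nu,\qquad y:=-(\mathcal GX+t\hat q), \tag{20}$$

$$\|X\|^2+t^2=1,\qquad\langle X,X^0\rangle+tt_0=\cos\theta . \tag{21}$$

We first find $\theta$ and $t$. For $0\le\theta\le\pi/2$ let $y_\theta:=z\cos\theta+\omega\sin\theta$ and $X_\theta:=(y_\theta+s\chi H)_+/\nu$. Write $\nu X_\theta=(y_\theta)_++R$. Then $|R|\le s|H|$, and

$$0\le\bar R:=E[R\mid z,\omega]=\chi\,E[(sH-|y_\theta|)_+\mid z,\omega]\le s\,e^{-y_\theta^2/(2s^2)} .$$

Hence $\|\bar R\|\le Cs^{3/2}$ and $E(y_\theta)_+\bar R\le Cs^3$. It follows that

$$t_\theta^2:=1-\|X_\theta\|^2=\eta+O(s^2),$$

so $t_\theta\ge c\sqrt\eta$ and $|t_\theta-t_0|\le Cs$. By (5),

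$$\nu^2\|X_\theta-X^0\|^2\le1-\cos\theta-j(\theta)+C(\theta s^{3/2}+s^2).$$

Since $\nu^{-2}<2$, the continuous function

$$\Delta(\theta):=\|X_\theta-X^0\|^2+(t_\theta-t_0)^2-2(1-\cos\theta)$$

is at most $-c\theta^3+C(\theta s^{3/2}+s^2)$. It is therefore negative when $\theta$ is a large absolute multiple of $s^{2/3}=\sqrt\eta$. Also $\Delta(0)>0$. Fix a zero $\theta$ between these points and put $t:=t_\theta$. Then $X_\theta$ satisfies (21).

Let $\mathcal X$ be the nonempty closed set of all $X\in L^2$ satisfying (21), and let $\Phi(X):=(y+s\chi H)_+/\nu$ with $y$ as in (20). For $X\in\mathcal X$, the triple $(y,z,H)$ has the same law as $(y_\theta,z,H)$. Thus $\Phi$ maps $\mathcal X$ into itself.

To see that $\Phi$ is a contraction, let $\omega_1,\omega_2$ be standard and jointly Gaussian with correlation $\varrho$. The Hermite expansion and the inequality $1-\varrho^k\le k(1-\varrho)$ give, for Lipschitz $F$,

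$$E(F(\omega_1)-F(\omega_2))^2\le EF'(\omega_1)^2\;E(\omega_1-\omega_2)^2 .$$

Apply this, conditionally on $(z,H)$, to the variables $(y-z\cos\theta)/\sin\theta$ belonging to two points $X,X'\in\mathcal X$. We obtain

$$\|\Phi(X)-\Phi(X')\|^2\le\nu^{-2}P(y+s\chi H>0)\,\|X-X'\|^2 .$$

By the symmetry of $H$,

$$P(y+s\chi H>0)-\tfrac12=\tfrac12P(z>0,\,-s|H|<y<0)-\tfrac12P(z>0,\,0<y<s|H|).$$

This is nonpositive, because $P(z>0\mid y)$ is nondecreasing in $y$. Since $2\nu^2>1$, the map $\Phi$ is a contraction of $\mathcal X$. Its fixed point proves the claim.

*Step 4: the residual.* The variable $X$ depends on the range of $\mathcal H$ only through $H$. Hence $\mathcal H^*X=\tau U$, where

$$\tau:=E[XH]=\frac s\nu\,P(z>0,\ y+sH>0)=\frac s{\sqrt2}\big(1+O(\sqrt\eta)\big).$$

The last equality holds because the angle between $z$ and $y+sH$ is at most $\theta+s$. From (19) and (20),

$$\mu X+(\mathcal G+\mathcal H^*)X+t\hat q=(y+s\chi H)_-+(s-\tau\lambda)\chi H+(\tau\beta-\varepsilon)X^0-\varepsilon(X-X^0).$$

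The first term on the right is nonnegative and complementary to $X$. For the other terms,

$$|s-\tau\lambda|=O(s\sqrt\eta),\qquad|\tau\beta-\varepsilon|=O(\varepsilon\sqrt\eta),\qquad\|X-X^0\|\le\theta=O(\sqrt\eta).$$

So the norm in Lemma 4.1 is $O(\eta^{5/4})$. Take $\zeta=\eta^{5/4}$ there and divide by $t\ge c\sqrt\eta$. $\square$

## 5. Conclusion.

For the Gaussian data (3), with $0\le\mu<1/\sqrt2$ fixed and $n\to\infty$, the least-squares regularization of the LCP has optimal value of order $(\frac12-\mu^2)^{3/4}$. Although the problem is nonconvex, this order is attained with a number of matrix-vector products that depends on $\mu$ alone. As $\eta\to0$, the best fixed Tikhonov shift into the solvable range is worse by a factor of order $\eta^{-1/4}$.

We have not shown that $\rho$ converges as $n\to\infty$, and the proofs use Gaussian entries throughout. For the 1-norm, on which [13] concentrates, our bounds leave the exponent between $3/4$ and $5/6$. A residual that is small in the 1-norm may have a few very large components, and Lemma 3.3 does not cover such points.
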